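# How many trees, and how many statements, define a decomposable Markov model

Claude

*Autonomous unpublished manuscript*

**AMS Subject Classification:** 62H22, 05C17

**Keywords:** Graphical Markov model; Decomposable model; Tree conditional independence model; Lattice conditional independence model; Minimal separator; Perfect graph; Kraft inequality.

## Abstract

Tree conditional independence (TCI) models have a Markov property of their own, and every directed acyclic graph (DAG) model is an intersection of TCI models on subsets of its variables. This paper determines how far these two kinds of description can be shortened for decomposable models, when positivity is not assumed. The least number of TCI models that intersect to a decomposable model equals the largest number of pairwise conflicting minimal separators of its graph. The least number of conditional independence statements that define it is the optimum of a prefix coding problem on the same separators. Both numbers are computable in polynomial time. For a TCI model the second is given by a simple recursion, which remains exact for strictly positive discrete and for regular Gaussian distributions. The first cannot be efficiently approximated within $n^{1-\varepsilon}$, unless NP = ZPP, if the target is a transitive DAG model on $n$ variables or if only positive distributions are admitted.

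## 1 Introduction

A graphical Markov model can be specified by many different collections of constraints, and these may differ greatly in size. Castelo and Siebes (2000) showed that the models which are both decomposable (DEC) and lattice conditional independence (LCI) models are represented by rooted trees, and named them TCI models. Two descriptions arise in their work. One is a Markov property with a statement for every pair of disjoint subtrees. The other refines an observation of Andersson, Madigan, Perlman and Triggs (1995): every DAG model is an intersection of TCI models. They close by asking how the trees in such an intersection combine.

We prove lower bounds on the size of both kinds of description, and construct descriptions that attain them. As in their paper, neither positivity nor densities are assumed unless stated.

- The number of trees needed for a DEC model obeys a min–max theorem that contains Dilworth's theorem as a special case (Theorem 4.1). Allowing arbitrary LCI models in place of trees saves nothing.
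- The number of statements needed for a TCI model is the value at the root of the recursion $\kappa(u)=\lceil\log_2\sum_v2^{\kappa(v)}\rceil$, where $v$ runs over the children of $u$ and leaves have value zero (Theorem 5.1). For a uniformly random tree on $n$ variables its mean is $O(\sqrt n)$, against about $n^2/2$ pairs of disjoint subtrees.
- The number of statements needed for any DEC model has an exact formula, and a shortest list can be found in polynomial time (Theorems 5.2 and 5.3).

Theorem 4.2 marks the limits of the first result. Unless NP = ZPP, no efficiently computable formula exists for all LCI models, or for DEC models under positivity.

The standard description of a DEC model has one statement for each edge of a clique tree (Beeri, Fagin, Maier & Yannakakis, 1983; Lauritzen, 1996). Implication among statements that involve all variables is well understood (Sagiv, Delobel, Parker & Fagin, 1981; Geiger & Pearl, 1993; Yeung, Lee & Ye, 2002), and our Proposition 3.2 belongs to that theory. It tells whether a given list suffices, whereas our concern is the minimum over all lists. For general DAGs, implication from just two models is already undecidable (Li, 2024).

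Under positivity, counting statements for an undirected model amounts to covering the non-edges by bicliques. Hansel (1964) and Katona and Szemerédi (1967) treated the case of complete independence, and Lyu and Hicks (2023) gave bounds for chordal graphs. We know of no earlier determination of either minimum for the class of DEC models.

Section 2 collects the graph theory, and Section 3 the facts about Markov models. Section 4 counts trees, Section 5 counts statements, and Section 6 discusses the results.

## 2 Background concepts, terminology and notation

Let $G$ be an undirected graph on a set $V$ of $n$ vertices. A non-empty subset of $V$ is *connected* or *disconnected* according to the subgraph it induces. A *clique* is a maximal complete set. The *boundary* $bd(C)$ consists of the vertices outside $C$ with a neighbor in $C$. Two sets *touch* if they intersect or are joined by an edge. We often use the following observation.

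$$\text{A connected set that touches } C \text{ and avoids } bd(C) \text{ is contained in } C. \tag{1}$$

**Definition 2.1.** *Separator, block.*
A set $S\subseteq V$, possibly empty, is a *separator* if at least two components $C$ of $G-S$ have $bd(C)=S$. These components are the *blocks* of $S$, and their union is written $R(S)$.

These are the usual minimal vertex separators and their full components. A block determines its separator, and touches every set that meets this separator.

**Proposition 2.1.** *For every disconnected set $X$ there is a separator $S$ such that $X\subseteq R(S)$ and $X$ meets at least two blocks of $S$.*

*Proof.* Take $S\subseteq V\setminus X$ minimal such that $X$ meets at least two components of $G-S$. If $C$ is a component that meets $X$, then $bd(C)\subseteq S$ has the same property. Hence $bd(C)=S$. □

We use standard facts about chordal graphs (Blair & Peyton, 1993). Their separators are complete, and they have at most $n$ cliques. They have a *clique tree*: a tree on the cliques in which the cliques containing any given vertex form a subtree. Each edge is labeled by the intersection of its ends, which may be empty.

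The cliques meeting a connected set $C$ form a subtree, all of whose edge labels meet $C$. Pairwise intersecting subtrees have a common node (the Helly property). Consequently,

$$\text{if } C \text{ is connected and } bd(C) \text{ is complete, some clique contains } bd(C) \text{ and meets } C. \tag{2}$$

The next proposition is a form of the description of all clique trees by Ho and Lee (1989).

**Proposition 2.2.** *Let $G$ be chordal, and order the blocks of each separator arbitrarily. There is a clique tree in which, for every union of consecutive blocks of a separator, the cliques meeting that union form a subtree.*

*Proof.* Start with any clique tree and fix a separator $S$. The cliques containing $S$ form a subtree $J_S$. By (2) none of them equals $S$, so each meets exactly one block of $S$. Those meeting a given block $C$ form a non-empty subtree $J_C$ of $J_S$. The edges labeled $S$ are exactly the edges between different subtrees $J_C$.

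Replace these edges by edges that join the $J_C$ in a row, in the prescribed order. The result is a tree in which $J_S$ is still connected. Both the old and the new edges have label $S$, so it is still a clique tree. Edges with other labels are unchanged, and we may therefore treat all separators in turn. □

The proof also shows that a separator with $j$ blocks labels $j-1$ edges. Thus a chordal graph has fewer than $n$ separators and fewer than $2n$ blocks.

## 3 Graphical Markov models and their descriptions

Fix a product space in which every variable has at least two measurable states. A *statement* has the form $A\perp B\mid Z$, with $A,B,Z\subseteq V$ disjoint and $A,B$ non-empty. Conditional independence always satisfies symmetry, decomposition, weak union and contraction.

The model $\mathbf U(G)$ consists of the distributions that satisfy $A\perp B\mid Z$ whenever $Z$ separates $A$ from $B$ in $G$. It is a DEC model if $G$ is chordal. The model $\mathbf D(D)$ of a DAG is defined by any one of the global, local and well-numbering Markov properties, which are equivalent (Lauritzen, Dawid, Larsen & Leimer, 1990). It is an LCI model if $D$ is transitive.

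**Definition 3.1.** *TCI model.*
Let $T$ be a tree on $W\cup\{\emptyset\}$, rooted at $\emptyset$, where $W\subseteq V$. Let $H_T$ join two vertices of $W$ when they are *comparable*, that is, when one is an ancestor of the other. The model $\mathbf T(T)$ consists of the distributions whose marginal on $W$ lies in $\mathbf U(H_T)$.

This is the model of the moral transitive DAG that corresponds to $T$. Sibling subtrees are required to be *mutually* independent given their ancestors. The pairwise wording in Definition 4.3 of Castelo and Siebes (2000) is weaker, as two fair bits and their sum modulo two show for a star.

Every TCI model is an LCI model on $V$: direct $H_T$ away from the root, and append the vertices outside $W$ one at a time, each as a child of all earlier vertices. Every statement $A\perp B\mid Z$ defines a TCI model: hang paths on $A$ and on $B$ below a path on $Z$.

**Definition 3.2.** *Tree number, length.*
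The *tree number* $\tau(\mathbf M)$ of a model is the least number of TCI models whose intersection is $\mathbf M$. Its *length* $\ell(\mathbf M)$ is the least number of statements whose conjunction defines $\mathbf M$. The corresponding numbers *within* a family of distributions require agreement with $\mathbf M$ only on that family.

The lower bounds use two kinds of distribution. For non-empty $X\subseteq V$, let $P_X$ make the variables in $X$ copies of one fair coin, and the others constant. Say that $A\perp B\mid Z$ *splits* $X$ if $X$ avoids $Z$ and meets both $A$ and $B$. Then $P_X$ violates a statement exactly when the statement splits $X$.

For distinct $a,b$, let $Q_{ab}$ make $a$ and $b$ dependent, with this pair and the remaining single variables mutually independent. It violates $A\perp B\mid Z$ exactly when one of $a,b$ lies in $A$ and the other in $B$. So it belongs to an undirected or DAG model exactly when $a$ and $b$ are adjacent. It can be chosen strictly positive for finite state spaces, and regular Gaussian for real ones.

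**Proposition 3.1.** *We have $P_X\in\mathbf U(G)$ if and only if $X$ is connected. For a transitive DAG $D$, we have $P_X\in\mathbf D(D)$ if and only if some vertex of $X$ is an ancestor of all the others.*

*Proof.* A separation in $G$ cannot split a connected set, while the components of a disconnected $X$ are separated by $V\setminus X$.

If $x\in X$ is an ancestor of all other members of $X$, it is a parent of each, and its non-descendants are constant. The local Markov property follows. Otherwise, two vertices of $X$ have no ancestors in $X$. They are dependent, neither descends from the other, and their parents are constant. This violates the local property. □

A *cut* of $G$ is a statement $A\perp B\mid V\setminus(A\cup B)$ with no edge between $A$ and $B$.

**Proposition 3.2.** *A list of cuts of $G$ defines $\mathbf U(G)$ if and only if every disconnected set is split by a member of the list.*

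*Proof.* Necessity follows from Proposition 3.1. For sufficiency, assume that the cuts hold. We show by induction on $|X|$ that
$$C\perp X\setminus C\mid V\setminus X$$
for every component $C$ of the graph induced by $X$. There is nothing to prove if $X$ is connected.

Otherwise a cut splits $X$ into $X_1$ and $X_2$, where we may suppose $C\subseteq X_1$. Weak union and decomposition give $C\perp X_2\mid V\setminus X$. Induction gives $C\perp X_1\setminus C\mid (V\setminus X)\cup X_2$. Contraction yields the claim.

Hence, for every $Z$, the components of $G-Z$ are mutually independent given $Z$. This is the global Markov property. □

## 4 Decomposable models as intersections of TCI models

Let $G$ be chordal. We first find which separators one tree can handle together.

**Definition 4.1.** *Conflict.*
Two separators $S,S'$ *conflict* if $S$ meets $R(S')$ and $S'$ meets $R(S)$. The *conflict graph* has the separators as vertices and the conflicting pairs as edges. We write $S\prec S'$ if $R(S)$ lies in one block of $S'$. The separators are *apart* if $R(S)$ and $R(S')$ do not touch.

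The relation $\prec$ is a strict partial order.

**Proposition 4.1.** *Two distinct separators fail to conflict if and only if they are comparable under $\prec$ or apart.*

*Proof.* If $S\prec S'$, or if they are apart, then $S'$ avoids $R(S)$.

Conversely, suppose that $S'$ avoids $R(S)$. If $S$ meets a block $C'$ of $S'$, then (1) puts every block of $S$ inside $C'$, so $S\prec S'$. Otherwise the blocks of both separators are components of $G-(S\cup S')$. No block belongs to both, so the separators are apart. □

**Proposition 4.2.** *If $\mathbf U(G)$ is an intersection of $m$ LCI models, the conflict graph has a proper coloring with $m$ colors.*

*Proof.* Let $D_1,\dots,D_m$ be the transitive DAGs. Since $R(S)$ is disconnected, we can give $S$ a color $i$ such that $P_{R(S)}\notin\mathbf D(D_i)$. By Proposition 3.1, no vertex of $R(S)$ is an ancestor in $D_i$ of all the others.

For $s\in S$, the set $R(S)\cup\{s\}$ is connected, so it does have such a vertex. That vertex must be $s$. Thus every vertex of $S$ is an ancestor in $D_i$ of every vertex of $R(S)$.

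If conflicting separators $S,S'$ had the same color, a vertex of $S\cap R(S')$ and a vertex of $S'\cap R(S)$ would be ancestors of each other. □

**Proposition 4.3.** *A proper coloring of the conflict graph with $m$ colors yields $m$ trees on $V\cup\{\emptyset\}$ whose models intersect to $\mathbf U(G)$.*

*Proof.* Collect the blocks of all separators of one color. By Proposition 4.1, any two of them are nested or do not touch.

Arrange the vertices lying in none of these blocks as a path below the root. For each block, arrange its vertices that lie in no smaller block as a path. This path is non-empty, because the block is connected. Hang it below the path of the next larger block, or below the initial path if there is none.

In the resulting tree $T$, two vertices are incomparable exactly when they lie in two disjoint blocks of the collection. Such vertices are not adjacent in $G$, so $\mathbf U(G)\subseteq\mathbf T(T)$. Moreover, $\mathbf T(T)$ satisfies the cut
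$$C\perp R(S)\setminus C\mid V\setminus R(S)$$
for every block $C$ of every separator $S$ of this color.

Taken over all colors, these cuts split every disconnected set, by Proposition 2.1. Proposition 3.2 completes the proof. □

A graph is *perfect* if, in every induced subgraph, the chromatic number equals the size of a largest complete set. A *star cutset* is a non-empty set of vertices, one of them adjacent to all the others, whose removal leaves a disconnected graph. Incomparability graphs of partial orders are perfect (Dilworth, 1950). A minimal imperfect graph is connected, and it has no star cutset (Chvátal, 1985).

**Lemma 4.1.** *The conflict graph of a chordal graph is perfect.*

*Proof.* Suppose that a family $\mathcal A$ of separators induces a minimal imperfect subgraph. By Proposition 4.1 and Dilworth's theorem, two members $S_1,S_2$ of $\mathcal A$ are apart. Then $S_1$ avoids $R(S_2)$ and $S_2$ avoids $R(S_1)$.

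We have $S_1\not\subseteq S_2$, since otherwise the completeness of $S_2$ would put $S_2\setminus S_1$ in a block of $S_1$. Let $C_1$ be the component of $G-S_2$ that contains the complete set $S_1\setminus S_2$. It is not a block of $S_2$, so $S_0=bd(C_1)$ is a proper subset of $S_2$. Let $C_2$ be the component of $G-S_0$ containing $S_2\setminus S_0$. Then $C_1$ and $C_2$ are different blocks of $S_0$.

For $i=1,2$ put
$$\mathcal A_i=\{S\in\mathcal A: S\cap C_i\ne\emptyset\},\qquad \mathcal E_i=\{S\in\mathcal A_i: R(S)\cap S_0\neq\emptyset\}.$$
Separators are complete, so each member of $\mathcal A_i$ lies in $C_i\cup S_0$. In particular $\mathcal A_1$ and $\mathcal A_2$ are disjoint. Since $S_0\subseteq S_2$, we have $S_i\in\mathcal A_i\setminus\mathcal E_i$ for both $i$. Two facts now follow from (1).

(a) If $S\in\mathcal A_i\setminus\mathcal E_i$, each block of $S$ touches $C_i$ and avoids $S_0$. So $R(S)\subseteq C_i$, and every member of $\mathcal A$ that conflicts with $S$ lies in $\mathcal A_i$.

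(b) If $S\in\mathcal E_1$, then $C_2$ avoids $S$ and touches a block of $S$. So $C_2\subseteq R(S)$. Likewise $C_1\subseteq R(S')$ for $S'\in\mathcal E_2$. Hence every member of $\mathcal E_1$ conflicts with every member of $\mathcal E_2$.

If $\mathcal E_2$ is empty, (a) shows that the subgraph is disconnected. Otherwise take $S'\in\mathcal E_2$. By (a) and (b), $\mathcal E_1\cup\{S'\}$ is a star cutset that separates $S_1$ from $S_2$. Both cases are impossible. □

We can now state the first main result.

**Theorem 4.1.** *For a chordal graph $G$, the following numbers are equal:*

1. *the tree number $\tau(\mathbf U(G))$;*
2. *the least number of LCI models whose intersection is $\mathbf U(G)$;*
3. *the largest number of pairwise conflicting separators;*
4. *the maximum, over cliques $K$, of the size of a largest $\prec$-antichain in $\{S:R(S)\cap K\neq\emptyset\}$.*

*An optimal family of trees can be found in polynomial time.*

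*Proof.* By Propositions 4.2 and 4.3, the first two numbers equal the chromatic number of the conflict graph. By Lemma 4.1, this is the third.

If some separators conflict pairwise, their sets $R(S)$ touch pairwise, so any two of these sets meet a common clique. By Proposition 2.2 and the Helly property, one clique meets them all. Conversely, separators whose sets $R(S)$ meet one clique are never apart, so they conflict exactly when they are incomparable. This gives the fourth number.

Finally, perfect graphs can be colored optimally in polynomial time (Grötschel, Lovász & Schrijver, 1984), and Proposition 4.3 turns a coloring into trees. □

For example, take a complete set $K$ and a family of proper subsets of $K$, and give each subset a new vertex adjacent exactly to it. The separators are these subsets, and two conflict when neither contains the other. Here the theorem reduces to Dilworth's.

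**Corollary 4.1.** *Every DAG model on $n\ge3$ variables is an intersection of at most $n-2$ TCI models. The Markov chain on $n$ variables is not an intersection of fewer than $n-2$ LCI models.*

*Proof.* Order the DAG topologically. The model on its first three vertices is either a single marginal independence or an undirected model on three vertices, and both are TCI models. Each later vertex contributes at most one statement to the well-numbering property.

In a path, each inner vertex $v$ is a separator with $R(\{v\})=V\setminus\{v\}$. These $n-2$ separators conflict pairwise. □

### 4.1 Transitive DAGs and positive distributions

The *dimension* of a finite partial order is the least number of linear extensions whose intersection is the order. For every $\varepsilon>0$, it cannot be approximated in polynomial time within $n^{1-\varepsilon}$ on $n$ elements, unless NP = ZPP (Chalermsook, Laekhanukit & Nanongkai, 2013).

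**Theorem 4.2.** *Let the variables be binary and let $\varepsilon>0$. Unless NP = ZPP, neither of the following can be approximated within $n^{1-\varepsilon}$ in polynomial time:*

1. *the tree number of an LCI model, given by its transitive DAG;*
2. *the tree number of a DEC model within the strictly positive distributions.*

*Proof.* Let $(U,\le)$ have dimension $d$ and at least two elements. Add a vertex $v^*$ for each $v\in U$. Let $D$ have the arrows $u\to v^*$ for $u\le v$. Let $G$ be its skeleton with $U$ made complete. Then $D$ is transitive and $G$ is chordal. We show that both tree numbers lie between $d/2$ and $d+1$.

*Upper bound.* For each of $d$ linear extensions that realize the order, arrange $U$ as a path below the root in that order, and make $v^*$ a child of $v$. For $D$, add the star on $U$. The target model satisfies all these trees.

Conversely, take a distribution in their intersection. The support of $X_U$ is a product set, by independence in the first case and by positivity in the second. The starred variables are mutually independent given $X_U$. If $u\not\le v$, some extension places $u$ after $v$, so the conditional law of $v^*$ given $X_U$ does not depend on coordinate $u$. On a product set, this law therefore depends only on the coordinates $u\le v$. This is the required factorization.

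*Lower bound.* Suppose that $m$ trees suffice. Testing with $Q_{uv^*}$ shows that $u$ and $v^*$ are incomparable vertices of some tree if and only if $u\not\le v$.

Draw one of the trees in the plane and number its leaves from left to right. Give each vertex $x$ the interval $[l(x),r(x)]$ of leaves in its subtree, and give absent vertices the interval of all leaves. Two intervals are disjoint exactly when they belong to incomparable vertices of the tree.

Put $h(v)=\max_{u\le v}l(u)$. Then $h$ is monotone and $h(v)\le r(v^*)$. Sorting $U$ by $h$, with ties broken by a fixed linear extension, gives a linear extension. It places $u$ after $v$ whenever $l(u)>r(v^*)$. The mirror image gives a second extension, which does so whenever $r(u)<l(v^*)$. The $2m$ extensions realize the order, so $d\le2m$. □

The last step adapts the comparison of boxicity with dimension by Adiga, Bhowmick and Chandran (2011).

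## 5 Shortest Markov properties

We now count statements. The basic tool is Kraft's inequality: a binary prefix code with word lengths $\lambda_1,\dots,\lambda_j$ exists if and only if $\sum_i2^{-\lambda_i}\le1$.

### 5.1 How many statements for a tree

Let $T$ be a tree on $V\cup\{\emptyset\}$. Put $\kappa(u)=0$ at each leaf, and otherwise
$$\kappa(u)=\Big\lceil\log_2\sum_{v\text{ child of }u}2^{\kappa(v)}\Big\rceil .$$
A single step of this recursion is the merging cost of Golumbic (1976). The lower bound below is a nested form of the volume argument of Hansel (1964) and Katona and Szemerédi (1967).

**Theorem 5.1.** *The length of $\mathbf T(T)$ is $\kappa(\emptyset)$. The same holds within the strictly positive distributions on finite state spaces, and within the regular Gaussian distributions.*

*Proof.* *Upper bound.* At each non-leaf $u$, choose a prefix code that gives each child $v$ a word of length $\kappa(u)-\kappa(v)$. Let $w(v)$ be the concatenation of the words along the path from the root to $v$. For $1\le i\le\kappa(\emptyset)$, let $A_i$ and $B_i$ consist of the vertices $v$ for which the $i$th letter of $w(v)$ exists and is $0$ or $1$, respectively.

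If two vertices are comparable, one word is a prefix of the other. So $A_i\perp B_i\mid V\setminus(A_i\cup B_i)$ is a cut of $H_T$, which we omit if a side is empty.

Let $X$ be disconnected. Its lowest common ancestor $u$ is not in $X$, and $X$ meets the subtrees of at least two children of $u$. The first position at which the codewords of these children disagree gives a cut that splits $X$. Now apply Proposition 3.2.

*Lower bound.* Let the statements $A_i\perp B_i\mid Z_i$, $1\le i\le m$, define the model within any of the families considered. Testing with $Q_{ab}$ shows that $a$ and $b$ lie on opposite sides of some statement if and only if they are incomparable.

Assign to each vertex $u$ a subcube $F(u)$ of $\{0,1\}^m$. Fix coordinate $i$ to $0$ if the path from the root to $u$ meets $A_i$, and to $1$ if it meets $B_i$. The path cannot meet both. The subcubes of the children of $u$ lie in $F(u)$ and are pairwise disjoint. Therefore
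$$2^{\dim F(u)}\ge\sum_{v\text{ child of }u}2^{\dim F(v)} .$$
By induction $\dim F(u)\ge\kappa(u)$, and at the root this reads $m\ge\kappa(\emptyset)$. □

For instance, let the root have children $1,2$, let $1$ have children $3,4$, and let $2$ have children $5,6$. A shortest Markov property is
$$\{1,3,4\}\perp\{2,5,6\},\qquad \{3,5\}\perp\{4,6\}\mid\{1,2\}.$$

Suppose that $T$ has $c$ leaves, and let $b$ be the largest number of vertices with two or more children on a path from the root, the root included. Induction gives
$$b\le\kappa(\emptyset)\le b+\log_2c .$$
A uniformly random labeled tree has expected height $O(\sqrt n)$ (Rényi & Szekeres, 1967). Hence the expected length of its model is $O(\sqrt n)$. The clique tree description uses $c-1$ statements, about $n/e$ on average.

### 5.2 How many statements for a decomposable model

**Definition 5.1.** *Code, load.*
A *code* for a chordal graph assigns a positive integer $\lambda(C)$ to every block, so that $\sum_{C:\,bd(C)=S}2^{-\lambda(C)}\le1$ for each separator $S$. The *load* of a clique $K$ is the sum of $\lambda(C)$ over all blocks that meet $K$.

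Suppose that the blocks of each separator are the leaves of a binary tree in which every inner node has two children. The union of the blocks below an inner node will be called a *region*. The two children divide it into two *halves*. A clique meets at most one block of each separator. So the number of regions it meets equals its load under the code given by the leaf depths.

**Proposition 5.1.** *If $m$ statements define $\mathbf U(G)$, there is a code in which every load is at most $m$.*

*Proof.* None of the statements $A\perp B\mid Z$ splits a connected set, by Proposition 3.1. So $Z$ separates $A$ from $B$. Enlarge $A$ to the union of the components of $G-Z$ that it meets, and $B$ to the union of the other components. This gives a cut that implies the original statement. We may thus assume that all $m$ statements are cuts.

For each separator, build a binary tree as follows, starting with the group of all its blocks. While a group has at least two blocks, its union is disconnected, so some cut in the list splits it. Assign that cut to the region, and divide the group according to the two sides.

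It suffices to show that distinct regions $X,X'$ meeting one clique $K$ receive distinct cuts. If they belong to the same separator, they contain the same block meeting $K$, so one lies in a half of the other. The cut of the larger then does not split the smaller.

Suppose that they belong to different separators $S,S'$, and that one cut $A\perp B\mid Z$ splits both. Each vertex of $S$ has a neighbor in $A$ and a neighbor in $B$, so $S\subseteq Z$. The blocks that make up $X$ are therefore components of $G-Z$, and the same holds for $X'$. Since $K$ meets only one component of $G-Z$, the two regions share a block. This forces $S=S'$, a contradiction. □

**Proposition 5.2.** *Given a code in which every load is at most $m$, one can construct at most $m$ cuts that define $\mathbf U(G)$.*

*Proof.* By Kraft's inequality, the blocks of each separator are the leaves of a binary tree with depths at most $\lambda$. Suppress the nodes with one child. Each clique then meets at most $m$ regions.

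Order the blocks from left to right in these trees, and take the clique tree of Proposition 2.2. The cliques meeting any one region form a subtree. Root the clique tree, and color the regions greedily, in order of increasing depth of the top node of their subtree. An earlier subtree that meets the current one contains its top node. Hence $m$ colors suffice to give intersecting subtrees different colors.

Regions of one color meet no common clique, so they do not touch. The union of their first halves and the union of their second halves are therefore the two sides of a cut.

By Proposition 2.1, every disconnected set lies in some region and meets both its halves. It is thus split by one of these cuts, and Proposition 3.2 applies. □

Together the two propositions prove the following.

**Theorem 5.2.** *For every chordal graph $G$,*
$$\ell(\mathbf U(G))=\min_{\lambda}\ \max_{K}\ \sum_{C\cap K\neq\emptyset}\lambda(C),$$
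*where $\lambda$ runs over codes, $K$ over cliques and $C$ over blocks.*

As an illustration, let $G$ itself be an undirected tree with $p\ge1$ inner vertices, all of degree three. Let $d$ be the largest number of inner vertices on a path. The clique tree description has $2p$ statements, while
$$\tau(\mathbf U(G))=p,\qquad \ell(\mathbf U(G))=p+\lceil d/2\rceil .$$
The first equality holds because all $p$ separators conflict. For the second, at most one block of each separator has length one. So the loads of the two end edges of a longest path add up to at least $2p+d$. The bound is attained by giving length one to the blocks that meet a middle edge of this path, and length two to the rest.

### 5.3 Finding a shortest list

The codes of different separators interact through the loads. An exchange argument reduces the problem to a recursion over blocks. We may assume that $G$ is connected, since adding a vertex adjacent to all others changes neither blocks nor loads.

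Let $C$ be a block or $V$. Write $\mathcal B(C)$ for the set of blocks whose separator meets $C$. A code on $\mathcal B(C)$ is *admissible* if every block meeting $bd(C)$ has length one. Such codes exist, because the complete set $bd(C)$ meets at most one block of each separator.

Let $f(C)$ be the minimum, over admissible codes, of the largest load of a clique meeting $C$. Only blocks in $\mathcal B(C)$ are counted in these loads. By Theorem 5.2, $f(V)=\ell(\mathbf U(G))$.

A *center* of $C$ is a clique or separator that contains $bd(C)$ and meets $C$.

**Lemma 5.1.** *Some optimal admissible code gives length one to all blocks of $\mathcal B(C)$ that meet a suitable center of $C$.*

*Proof.* Among optimal admissible codes, choose one that minimizes the sum of the loads of the cliques meeting $C$. Call a block *long* if its length is at least two. A long block touches $C$ and avoids $bd(C)$, so it lies in $C$.

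We claim that there are no long blocks $E,E'$ such that $bd(E)$ meets $E'$ and $bd(E')$ meets $E$. Suppose that there are. Then $bd(E')\subseteq E\cup bd(E)$, so by (1) every other block of $bd(E)$ lies in $E'$. Likewise, every other block of $bd(E')$ lies in $E$.

Give $E$ and $E'$ length one, and add one to the lengths of these other blocks. Kraft's inequalities still hold. The code remains admissible, since the lengthened blocks lie in $C$. A clique whose load gains one at either separator loses at least one at the other, so no load rises. Since $E$ and $E'$ touch, some clique meets both, and its load falls. This contradicts the choice of the code and proves the claim.

By (2), some clique $K$ contains $bd(C)$ and meets $C$. If it meets no long block, it is the desired center. Otherwise it meets a long block $E$ that is maximal under inclusion among long blocks. Then $bd(C)\subseteq K\setminus E\subseteq bd(E)$, so $bd(E)$ is a center.

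If $bd(E)$ met a long block $E'$, the claim would show that $E$ avoids $bd(E')$. By (1) we would have $E\subsetneq E'$, contrary to maximality. □

**Theorem 5.3.** *Given a chordal graph $G$, a shortest list of statements defining $\mathbf U(G)$ can be found in polynomial time.*

*Proof.* Fix $C$ and a center $\Omega$. Consider the codes on $\mathcal B(C)$ that give length one to every block meeting $\Omega$. They are all admissible, and we find the best of them.

Call the components $E$ of the graph induced by $C\setminus\Omega$ *pieces*. The boundary of a piece lies in $\Omega$ and meets $C$. Each piece is a block. Indeed, if $bd(E)\ne\Omega$, then $\Omega\setminus bd(E)$ lies in a second component with boundary $bd(E)$. If $bd(E)=\Omega$, then $\Omega$ is not a clique, by (2), so it is a separator.

The sets $\mathcal B(E)$ of different pieces are disjoint subsets of $\mathcal B(C)$. By (1), a block in $\mathcal B(E)$ meets $\Omega$ if and only if it meets $bd(E)$. So the condition imposed on $\mathcal B(E)$ is precisely admissibility for $E$.

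Every remaining separator $S$ that meets $C$ lies in $\Omega$. Its blocks are the pieces with boundary $S$ and, if $S\ne\Omega$, one further block. That block contains $\Omega\setminus S$ and has length one.

A clique $K\ne\Omega$ meeting $C$ meets exactly one piece $E$. By (1), a block in $\mathcal B(C)\setminus\mathcal B(E)$ meets $K$ if and only if it contains $E$. If it contains $E$ strictly, it meets $bd(E)$ and so has length one. Let $q(E)$ be the number of blocks of $\mathcal B(C)$ that strictly contain $E$. The load of $K$ is then its load from $\mathcal B(E)$ plus $\lambda(E)+q(E)$.

We may therefore optimize each $\mathcal B(E)$ separately. By Kraft's inequality, the least possible maximum load over the cliques meeting pieces with boundary $S$ is
$$\delta_S+\Big\lceil\log_2\sum_{\text{pieces }E:\ bd(E)=S}2^{\,f(E)+q(E)}\Big\rceil, \tag{3}$$
where $\delta_S=0$ if $S=\Omega$, and $\delta_S=1$ otherwise. If $\Omega$ is a clique, its own load is the number of blocks of $\mathcal B(C)$ that meet it. The best value for $\Omega$ is the largest of these numbers.

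By Lemma 5.1, $f(C)$ is the minimum of this value over all centers. Pieces are strictly smaller than $C$, and there are $O(n)$ blocks and $O(n)$ centers. Every $f(E)$ is at most $n$, because a separator with $j$ blocks admits admissible lengths of at most $j-1$. So the sums in (3) have $O(n)$ bits.

The recursion thus yields an optimal code in polynomial time, and Proposition 5.2 converts it into a list. □

## 6 Discussion

Without positivity, the separators of a chordal graph determine both the number of trees and the number of statements that its model requires. The first is a coloring problem on a perfect graph, and the second is a prefix coding problem. The lower bounds allow constraints on arbitrary marginals and use only two-point distributions. The constructions use only the elementary properties of conditional independence. The two numbers therefore do not depend on the state spaces.

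On the question of Castelo and Siebes, Proposition 4.3 gives a graphical rule that assembles any DEC model from trees, and Theorem 4.1 shows that with an optimal coloring no smaller assembly exists. Theorem 4.2 rules out an efficient optimal rule for all DAG models, unless NP = ZPP. Its construction uses large parent sets, and it remains open whether the tree number is tractable for DAGs of bounded in-degree.

## References

Adiga, A., Bhowmick, D., & Chandran, L. S. (2011). Boxicity and poset dimension. *SIAM Journal on Discrete Mathematics*, *25*, 1687–1698.

Andersson, S., Madigan, D., Perlman, M., & Triggs, C. (1995). On the relation between conditional independence models determined by finite distributive lattices and by directed acyclic graphs. *Journal of Statistical Planning and Inference*, *48*, 25–46.

Beeri, C., Fagin, R., Maier, D., & Yannakakis, M. (1983). On the desirability of acyclic database schemes. *Journal of the ACM*, *30*, 479–513.

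Blair, J., & Peyton, B. (1993). An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*, pp. 1–29. Springer.

Castelo, R., & Siebes, A. (2000). *A characterization of moral transitive directed acyclic graph Markov models as trees and its properties*. Technical report, University of Utrecht.

Chalermsook, P., Laekhanukit, B., & Nanongkai, D. (2013). Graph products revisited: tight approximation hardness of induced matching, poset dimension and more. In *Proceedings of the 24th ACM-SIAM Symposium on Discrete Algorithms*.

Chvátal, V. (1985). Star-cutsets and perfect graphs. *Journal of Combinatorial Theory B*, *39*, 189–199.

Dilworth, R. (1950). A decomposition theorem for partially ordered sets. *Annals of Mathematics*, *51*, 161–166.

Geiger, D., & Pearl, J. (1993). Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics*, *21*, 2001–2021.

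Golumbic, M. (1976). Combinatorial merging. *IEEE Transactions on Computers*, *25*, 1164–1167.

Grötschel, M., Lovász, L., & Schrijver, A. (1984). Polynomial algorithms for perfect graphs. *Annals of Discrete Mathematics*, *21*, 325–356.

Hansel, G. (1964). Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de n variables. *Comptes Rendus de l'Académie des Sciences*, *258*, 6037–6040.

Ho, C., & Lee, R. (1989). Counting clique trees and computing perfect elimination schemes in parallel. *Information Processing Letters*, *31*, 61–68.

Katona, G., & Szemerédi, E. (1967). On a problem of graph theory. *Studia Scientiarum Mathematicarum Hungarica*, *2*, 23–28.

Lauritzen, S. (1996). *Graphical Models*. Oxford University Press.

Lauritzen, S., Dawid, A., Larsen, B., & Leimer, H. (1990). Independence properties of directed Markov fields. *Networks*, *20*, 491–505.

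Li, C. T. (2024). A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.

Lyu, B., & Hicks, I. (2023). Maximal clique and edge-ranking bounds of biclique cover number. arXiv preprint.

Rényi, A., & Szekeres, G. (1967). On the height of trees. *Journal of the Australian Mathematical Society*, *7*, 497–507.

Sagiv, Y., Delobel, C., Parker, D., & Fagin, R. (1981). An equivalence between relational database dependencies and a fragment of propositional logic. *Journal of the ACM*, *28*, 435–453.

Yeung, R., Lee, T., & Ye, Z. (2002). Information-theoretic characterizations of conditional mutual independence and Markov random fields. *IEEE Transactions on Information Theory*, *48*, 1996–2011.
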